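# Morse index, operator multipliers and Lagrangian duality for vector optimization of nonconvex set-valued functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study when a set-valued problem with $m$ objectives and finitely many constraints satisfies the vector-valued Lagrangian condition without being invex. Suppose that the marginal function has a nondegenerate second-order expansion, and restrict the Lagrangian to small constraint violations. Then an operator multiplier, not necessarily positive, exists if and only if a Morse index is less than $m$. If the scalar constraint multiplier is nonzero, the least rank of such an operator is one plus a second Morse index. For semialgebraic problems, an exact existence criterion holds at generic points without nondegeneracy. Under strict complementarity, we give index criteria for positive multipliers, for second-order cones and, after a change of units, for the Pareto cone. For compact smooth programs with fewer constraints than objectives, duality is global after a change of units, at uniquely attained efficient values satisfying a second-order sufficient condition with positive weights. This bound on the number of constraints is sharp.

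**Keywords:** Set-valued function, vector optimization, Lagrangian condition, Kuhn-Tucker condition, Morse index, duality.

## 1. Introduction

This paper deals with the vector-valued Lagrangian $F+\Lambda G$, in which the multiplier $\Lambda$ is a linear operator. Duality theorems based on it were obtained for convex problems by Tanino and Sawaragi (1979) and Corley (1987). Song (1997) treated invex set-valued functions, by relating the Lagrangian condition to the Kuhn-Tucker condition. The operators constructed in these works have rank at most one, and come from a scalar Lagrangian which is already minimized at the solution.

Examples from integer programming show that operator multipliers can do more than scalar ones (Dunbar, Sinha and Schaefer, 2024; Brun, Perini, Sinha and Schaefer, 2025). For general nonconvex problems, however, one usually gives up linear multipliers in favour of augmented Lagrangians (Rockafellar, 1974) or convex processes (García-Castaño and Melguizo-Padial, 2026). We know of no earlier result which determines how much nonconvexity a linear operator can absorb, or what rank it needs.

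We show that two Morse indices answer these questions. At a nondegenerate solution of a smooth program with $m$ objectives $f$, scalar Lagrangian $L$ and nonzero constraint multiplier, the answer reads
$$\text{a local operator multiplier exists}\iff \operatorname{ind}L''<m,$$
$$\text{its least rank}=1+\operatorname{ind}\big(L''|_{\ker f'}\big).$$
The convex and invex theory lies in the case of index zero. The word "local" refers only to the size of the constraint violation, so a local multiplier still certifies global weak minimality.

Theorem 1 proves this for set-valued problems. It also settles existence at generic points of every semialgebraic problem. Theorem 2 considers transversal crossings of $p$ branches of the efficient frontier. There the index criterion for multipliers with quadratic growth is exact for all problems precisely when $p\in\{1,2,m\}$. Theorems 3 and 4 treat positive operators, and Theorems 5 and 6 give global duality.

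The exact criteria are local in general, and Example 2 shows that they have to be. We do not determine the exact least rank at degenerate points, nor do we characterize positive multipliers for arbitrary cones.

For smooth data, the necessity of the index bound is close to the classical second-order conditions for Pareto optima (Wan, 1975). The sources of the other ideas are named where they are used.

## 2. Preliminaries

Let $X$ be a normed space, and let $Y$, $Z$ be Euclidean spaces of dimensions $m,k\ge1$. Let $S\subset Y$, $Q\subset Z$ be pointed closed convex cones with dual cones $S^+$, $Q^+$. We assume that $\operatorname{int}S\neq\emptyset$ and fix $e\in\operatorname{int}S$. Given $A\subset X$ and set-valued functions $F:X\to Y$, $G:X\to Z$, consider
$$\min F(x)\quad\text{s.t. } x\in A,\quad G(x)\cap(-Q)\ne\emptyset. \tag{1}$$
A feasible value $y_0$ is a *weak minimum value* if no feasible value lies in $y_0-\operatorname{int}S$. Put
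$$\hat G(x)=G(x)+Q,\qquad W=\bigcup_{x\in A}F(x)\times\hat G(x).$$
Thus $x\in A$ is feasible if and only if $0\in\hat G(x)$.

We use the *marginal function* of the scalarization of Pascoletti and Serafini (1984):
$$\varphi(y,z)=\inf\{t\mid (y',z)\in W\text{ for some }y'\in y+te-S\}.$$
It is nonincreasing along $S\times Q$, and
$$\varphi(y+te,z)=\varphi(y,z)-t, \tag{2}$$
$$\varphi(y,z)<0\iff (y',z)\in W\text{ for some }y'\in y-\operatorname{int}S. \tag{3}$$
Every weak minimum value satisfies $\varphi(y_0,0)=0$. We fix a point $y_0$ with this property and translate $F$ so that $y_0=0$.

A linear operator $\Lambda:Z\to Y$ is a *global multiplier* if
$$y+\Lambda z\notin-\operatorname{int}S\quad\text{for all }(y,z)\in W. \tag{4}$$
It is a *local multiplier* if, for some $\delta>0$, this holds for all $(y,z)\in W$ with $\|z\|\le\delta$. By (3), these conditions mean that
$$\varphi(-\Lambda z,z)\ge0 \tag{5}$$
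for all $z$, respectively for all small $z$. A local multiplier is *strict* if $\varphi(-\Lambda z,z)\ge\alpha\|z\|^2$ for some $\alpha>0$ and all small $z$. It is *positive* if $\Lambda(Q)\subset S$.

Let $y_0\in F(x_0)$ and $z_0\in G(x_0)\cap(-Q)$ with $x_0\in A$. The Lagrangian condition of Song (1997, Proposition 3) asks for a positive global multiplier with $\Lambda z_0=0$. Condition (4) is the same requirement for the equivalent problem in which $(G,Q)$ is replaced by $(\hat G,\{0\})$. In particular, our necessary conditions for local multipliers apply to Song's multipliers. Operators which are not positive are also admitted by Dinh, Goberna, Long and López (2019).

For a quadratic form $b$ on a finite-dimensional space $E$, let $\operatorname{ind}b$ be the number of its negative eigenvalues, and $\overline{\operatorname{ind}}\,b$ the number of its nonpositive eigenvalues. We use three standard facts.

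- **(F1)** A subspace on which $b\ge0$ has codimension at least $\operatorname{ind}b$. Every maximal subspace on which $b$ is positive definite has codimension $\overline{\operatorname{ind}}\,b$.
- **(F2)** Let $V\subset K$ and $U$ be subspaces with $V\cap U=\{0\}$ and $\dim K+\dim U\le\dim E$. Then an arbitrarily small perturbation of $K$ contains $V$ and meets $U$ only in $0$.
- **(F3)** If $b$ is positive definite on the kernel of a linear map $P$, then $b+c\|P\cdot\|^2$ is positive definite for large $c$ (Finsler, 1937).

Our basic assumption is that, as $w=(y,z)\to0$,
$$\varphi(w)=-\xi(w)+\tfrac12q(w)+o(\|w\|^2), \tag{6}$$
where $\xi(y,z)=\langle y^*,y\rangle+\langle z^*,z\rangle$ and $q$ is a quadratic form. Monotonicity and (2) give $y^*\in S^+$, $z^*\in Q^+$ and $\langle y^*,e\rangle=1$. Put
$$T=\ker\xi,\qquad U=\ker y^*\times\{0\},\qquad Z_0=\{0\}\times\ker z^*.$$
Then $\dim T=m+k-1$ and $\dim U=m-1$. The two *Morse indices* are
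$$\iota=\operatorname{ind}(q|_T),\qquad \nu=\operatorname{ind}(q|_{Z_0}).$$
The numbers $\bar\iota$, $\bar\nu$ are defined likewise with $\overline{\operatorname{ind}}$. Let $R$ be the null space of $q|_T$, and let $\ell=\dim(R\cap U)$. Finally, put $\sigma=1$ if $z^*\ne0$, and $\sigma=0$ otherwise.

These quantities have a familiar meaning for smooth programs. Inequalities between vectors are understood componentwise. Consider the following conditions.

- **(S1)** $X=\mathbb R^n$, $A$ is compact, $S=\mathbb R^m_+$, $e=(1,\dots,1)$ and $Q=\mathbb R^{k_1}_+\times\{0\}$. The functions $F=f$, $G=g$ are single-valued, continuous on $A$, and $C^2$ near a feasible point $x_0\in\operatorname{int}A$. We have $f(x_0)=0$, and no other feasible point satisfies $f(x)\le0$.
- **(S2)** There are $y^*>0$ with $\langle y^*,e\rangle=1$ and $z^*\in Q^+$ with $\langle z^*,g(x_0)\rangle=0$ such that $L=\langle y^*,f\rangle+\langle z^*,g\rangle$ is stationary at $x_0$. The form $H=L''(x_0)$ is positive at each nonzero $d\in D$ with $f'(x_0)d=0$.
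- **(S3)** $g(x_0)=0$, $z_j^*>0$ for $j\le k_1$, and the derivative of $\Phi=(f,g)$ at $x_0$ has rank $m+k-1$.

Here $D$ is the linearized feasible cone. It is given by $g_j'(x_0)d\le0$ for the active inequalities and $g_j'(x_0)d=0$ for the equalities. Derivatives written without an argument are taken at $x_0$.

**Lemma 1** *Under (S1)–(S3), the expansion (6) holds with the Kuhn-Tucker multiplier $(y^*,z^*)$, and*
$$\iota=\operatorname{ind}H,\qquad \nu=\operatorname{ind}(H|_{\ker f'}).$$
*The same formulas hold for $\bar\iota$, $\bar\nu$ with $\overline{\operatorname{ind}}$.*

**Proof.** The number $\varphi(y,z)$ is the value of the program
$$\min t\quad\text{s.t. }x\in A,\quad f(x)-te\le y,\quad g(x)\in z-Q.$$
For $w=0$, its solution $(x_0,0)$ has independent constraint gradients and satisfies strict complementarity and the second-order sufficient condition. By the basic sensitivity theorem (Fiacco, 1983, Section 3.2), for small $w$ there is a locally unique Kuhn-Tucker triple $(x(w),t(w),\xi(w))$. It is $C^1$ in $w$, and all constraints remain active.

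By (S1), global solutions tend to $(x_0,0)$ as $w\to0$. By the independence of the gradients, their multipliers tend to $\xi$. Hence $\varphi(w)=t(w)$, and
$$\Phi(x(w))-t(w)(e,0)=w,\qquad \xi(w)\circ\Phi'(x(w))=0.$$
Applying $\xi$ to the first identity gives $\varphi(w)=-\xi(w)+L(x(w))$. This is (6) with $q(w)=H(Bw,Bw)$, where $B=x'(0)$.

Differentiating both identities, we get $\Phi'Bw=w$ for $w\in T$, and $H(Bw,d)=0$ for $d\in\ker\Phi'$. So
$$\mathbb R^n=\ker\Phi'\oplus B(T),\qquad \ker f'=\ker\Phi'\oplus B(Z_0)$$
are $H$-orthogonal sums. Since $H$ is positive definite on $\ker\Phi'$, the formulas follow. ∎

For $k=1$, the next lemma is a result of Yuan (1990). The use of a canonical form of the pencil is close in spirit to the work of Li and Sze (2008) on higher rank numerical ranges.

**Lemma 2** *Let $b_0,b_1$ be quadratic forms on a finite-dimensional real space. Suppose that $b_\theta=(1-\theta)b_0+\theta b_1$ has at least $k$ positive eigenvalues for every $\theta\in[0,1]$. Then both forms are positive definite on a common subspace of dimension $k$.*

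**Proof.** The hypothesis persists under small perturbations. We may subtract $\eta\|\cdot\|^2$ from both forms, with $\eta>0$ small, and then perturb them by less than $\eta$. So we may assume that their matrices $B_0,B_1$ are nonsingular and that $B_0^{-1}B_1$ has distinct complex eigenvalues.

This operator is self-adjoint for $b_0$. Hence the space splits into lines and planes which are mutually orthogonal for both forms, the planes corresponding to pairs of nonreal eigenvalues.

On such a plane, no nontrivial real combination of $b_0,b_1$ is singular. These combinations form a connected set containing $\pm b_0$, so all of them are indefinite. Choose coordinates $(s,t)$ in which $b_0-b_1=st$. If $b_0$ were nonpositive on both axes, then subtracting a multiple of $b_0-b_1$ would make it negative semidefinite, which is impossible. So both forms are positive on one of the axes.

Thus each plane supplies one common positive vector, and exactly one positive eigenvalue of each $b_\theta$. The same holds for each line on which both forms are positive. Remove these blocks, reducing $k$ accordingly, and discard the lines on which both forms are negative. If now $k\le0$, we are done.

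On each remaining line, a suitable basis vector has $b_\theta$-value either $\alpha_i-\theta$ or $\theta-\beta_j$, where $\alpha_i,\beta_j\in(0,1)$. Order these numbers so that $\alpha_1\ge\alpha_2\ge\cdots$ and $\beta_1\le\beta_2\le\cdots$. The hypothesis at $\theta=0,1$ shows that there are at least $k$ of each kind.

At $\theta=\alpha_i$, with $i\le k$, at most $i-1$ values of the first kind are positive. Hence $\beta_{k+1-i}<\alpha_i$. The sum of the two corresponding basis vectors has the value $\alpha_i-\beta_{k+1-i}>0$ for all $\theta$. These $k$ sums are mutually orthogonal for both forms, which completes the proof. ∎

## 3. Main results

We begin with the index theorem.

**Theorem 1** *Assume (6).*

(a) *If $\Lambda$ is a local multiplier, then $y^*\circ\Lambda=z^*$, $\ \iota+\ell<m$ and $\operatorname{rank}\Lambda\ge\nu+\sigma$.*

(b) *A strict multiplier exists if and only if $\bar\iota<m$. In that case the least rank of a strict multiplier is $\bar\nu+\sigma$.*

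(c) *Suppose that $\varphi$ is $C^\infty$ near $0$, with Hessian of constant rank. Then a local multiplier exists if and only if $\iota+\ell<m$. In that case there is one of rank at most $\iota+\sigma$.*

*In particular, if $q$ is nondegenerate on $T$ and on $Z_0$, then a local multiplier exists if and only if $\iota<m$, and its least rank is $\nu+\sigma$.*

**Proof.** Put $K_\Lambda=\{(-\Lambda z,z)\mid z\in Z\}$. The map $\Lambda\mapsto K_\Lambda$ is a bijection between the operators with $y^*\circ\Lambda=z^*$ and the complements of $U$ in $T$. For these operators $\{0\}\times\ker\Lambda=K_\Lambda\cap Z_0$, so
$$\operatorname{rank}\Lambda=\sigma+\operatorname{codim}_{Z_0}(K_\Lambda\cap Z_0). \tag{7}$$

(a) By (5) and (6), we have $\xi=0$ and $q\ge0$ on $K_\Lambda$. Then $q\ge0$ on $K_\Lambda\oplus(R\cap U)$, which has codimension $m-1-\ell$ in $T$. Also $q\ge0$ on $K_\Lambda\cap Z_0$. Apply (F1) and (7).

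(b) An operator is a strict multiplier exactly when $K_\Lambda\subset T$ and $q$ is positive definite on $K_\Lambda$. By (F1) and (7), this forces $\bar\iota\le m-1$ and $\operatorname{rank}\Lambda\ge\bar\nu+\sigma$.

Conversely, let $\bar\iota<m$. Choose $V\subset Z_0$, of codimension $\bar\nu$ in $Z_0$, on which $q$ is positive definite. Since $\dim V\le k\le\dim T-\bar\iota$, fact (F1) gives a $k$-dimensional subspace $K$ with $V\subset K\subset T$ on which $q$ is positive definite. As $V\cap U=\{0\}$, we may assume by (F2) that $K\cap U=\{0\}$. Then $K=K_\Lambda$ for a strict multiplier $\Lambda$, whose rank is at most $\bar\nu+\sigma$.

(c) Necessity follows from (a). Suppose that $\iota+\ell<m$. The map
$$\beta:T\to U^*,\qquad \beta(w)=q(w,\cdot)|_U,$$
has rank $m-1-\ell\ge\iota$. By (F2), there is an $\iota$-dimensional subspace $N\subset T$ on which $q$ is negative definite and $\beta$ is injective.

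Let $K'$ be the $q$-orthogonal complement of $N$ in $T$. Then $K'=R\oplus K_+$, with $q$ positive definite on $K_+$. The map $U\to N^*\cong T/K'$ is the transpose of $\beta|_N$, so it is onto. Hence $K'+U=T$.

Since $Z_0\cap U=\{0\}$, there is a complement $K_\Lambda$ of $U$ with $K'\cap Z_0\subset K_\Lambda\subset K'$. By (7), $\operatorname{rank}\Lambda\le\iota+\sigma$. It remains to prove that $\varphi\ge0$ on $K'$ near $0$.

We need the classical fact that $\nabla\varphi$ is constant on $\ker\varphi''(0)$ near $0$ (see Hartman and Nirenberg, 1959), and we recall its proof. By the constant rank theorem, $\nabla\varphi$ is locally a submersion with connected fibres onto a manifold $M$. The function $\psi(w)=\langle\nabla\varphi(w),w\rangle-\varphi(w)$ satisfies
$$\psi'(w)h=\langle\varphi''(w)h,w\rangle.$$
So it is constant on the fibres, and $\psi=\tilde\psi\circ\nabla\varphi$ with $\tilde\psi$ smooth. For $w$ in the fibre through $0$ and $\zeta$ tangent to $M$ at $-\xi$, it follows that $\langle\zeta,w\rangle=\tilde\psi'(-\xi)\zeta$. Taking $w=0$ shows that the right side vanishes. Thus the fibre lies in $\ker\varphi''(0)$. It has the same dimension as this kernel, which proves the fact.

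By (2), $(e,0)\in\ker\varphi''(0)$. Since $Y\times Z=T\oplus\mathbb R(e,0)$, we get $R\subset\ker\varphi''(0)$. Hence $\nabla\varphi(r)=-\xi$ and $\varphi(r)=0$ for small $r\in R$.

By continuity, $\varphi''(w)$ is positive definite on $K_+$ for small $w$. So for small $r\in R$ and $h\in K_+$, the function $t\mapsto\varphi(r+th)$ is convex on $[0,1]$. Its value and its derivative vanish at $t=0$. Therefore $\varphi(r+h)\ge0$.

The last assertion follows from (a) and (b), since then $\ell=0$, $\iota=\bar\iota$ and $\nu=\bar\nu$. ∎

Part (c) needs neither a constraint qualification nor nondegeneracy. It therefore has the following consequence.

**Corollary 1** *Let $X=\mathbb R^n$, and let $A$, $S$, $Q$ and the graphs of $F$, $G$ be semialgebraic. There is a semialgebraic set $\Sigma\subset Y\times Z$ of dimension less than $m+k$ with the following property. Let $(\bar y,\bar z)\notin\Sigma$, with $\varphi(\bar y,\bar z)$ finite. Then the problem with constraint function $G-\bar z$ has a local multiplier at $y_0=\bar y+\varphi(\bar y,\bar z)e$ if and only if $\iota+\ell<m$ at that point.*

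**Proof.** The function $\varphi$ is semialgebraic. Outside a semialgebraic set of smaller dimension, each point where it is finite has a neighbourhood on which it is $C^\infty$ with Hessian of constant rank (Bochnak, Coste and Roy, 1998). By (2), this property passes from $(\bar y,\bar z)$ to $(y_0,\bar z)$. Apply Theorem 1(c). ∎

**Remark 1** *The indices also measure the loss when no multiplier exists. Put $\gamma(\Lambda)=\limsup_{z\to0}\big(-2\varphi(-\Lambda z,z)/\|z\|^2\big)$ and $q_s=q+s\|z\|^2$. The proof of (b), applied to $\varphi+\frac s2\|z\|^2$, gives*
$$\inf_{\operatorname{rank}\Lambda\le r}\gamma(\Lambda)=\inf\big\{s\mid \overline{\operatorname{ind}}(q_s|_T)<m,\ \ \overline{\operatorname{ind}}(q_s|_{Z_0})+\sigma\le r\big\}.$$

Several branches of the efficient frontier of a nonconvex problem may cross at $y_0$. Suppose that, near $0$,
$$\varphi=\min(\varphi_1,\dots,\varphi_p), \tag{8}$$
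where each $\varphi_j$ has an expansion (6) with data $\xi_j=(y_j^*,z_j^*)$ and $q_j$. We assume that $y_1^*,\dots,y_p^*$ are linearly independent. Put $T=\bigcap_j\ker\xi_j$ and, for $\theta$ in the unit simplex,
$$\bar\iota(\theta)=p-1+\overline{\operatorname{ind}}\Big(\sum_j\theta_jq_j\Big|_T\Big).$$
In the nondegenerate case this is the usual Morse index of a minimum of smooth functions (see Jongen and Pallaschke, 1988).

**Theorem 2** *Assume (8), with $y_1^*,\dots,y_p^*$ linearly independent.*

(a) *If a strict multiplier exists, then $\bar\iota(\theta)<m$ for all $\theta$.*

(b) *The converse holds if $p\in\{1,2,m\}$. In particular, it always holds if $m\le3$.*

(c) *If $3\le p<m$, then for every $k\ge1$ and every $S$ there is such a problem, with $Q=\{0\}$ and $\bar\iota(\theta)<m$ for all $\theta$, which has no local multiplier.*

**Proof.** We have $\dim T=m+k-p$ and $\dim\big(T\cap(Y\times\{0\})\big)=m-p$. An operator is a strict multiplier exactly when $K_\Lambda\subset T$ and every $q_j$ is positive definite on $K_\Lambda$. By (F2), one exists exactly when the $q_j$ are positive definite on a common $k$-dimensional subspace of $T$.

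The inequality $\bar\iota(\theta)<m$ says that $\sum\theta_jq_j|_T$ has at least $k$ positive eigenvalues. This proves (a), and also (b) for $p=1$. For $p=2$, use Lemma 2. For $p=m$ we have $\dim T=k$, and it suffices to let $\theta$ run through the vertices of the simplex.

(c) Choose independent $y_j^*\in\operatorname{int}S^+$ with $\langle y_j^*,e\rangle=1$, and let $z_j^*=0$. Write $T=\mathbb R^2\oplus\mathbb R^{k-1}\oplus\mathbb R^{m-p-1}$, and define quadratic forms on $T$ by
$$q_j(\rho\cos t,\rho\sin t;\,u;\,v)=\rho^2\Big(\cos\big(2t-\tfrac{2\pi j}3\big)+\tfrac14\Big)+\|u\|^2-\|v\|^2.$$
Every convex combination has positive trace on $\mathbb R^2$, so it has at least $k$ positive eigenvalues.

On the other hand, every $k$-dimensional subspace of $T$ contains a nonzero vector with $u=0$. One of the cosines for $j=1,2,3$ is at most $-\frac12$, so some $q_j$ is negative at that vector. Hence no problem with these data has a local multiplier.

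To realize the data, take a linear projection $\pi$ of $Y\times Z$ onto $T$ with $\pi(e,0)=0$. Let $\chi$ be a smooth function with compact support, equal to $1$ near $0$. Put
$$\varphi_j(w)=-\langle y_j^*,y\rangle+\tfrac12\chi(\pi w/\eta)\,q_j(\pi w).$$
These functions satisfy (2). The second term has gradient $O(\eta)$, so for small $\eta$ they are nonincreasing along $S$. The problem with $X=Y\times Z$, $A=\{\min_j\varphi_j\le0\}$, $F(y,z)=y$ and $G(y,z)=z$ has marginal function $\min_j\varphi_j$. ∎

We return to assumption (6) and consider positive multipliers. We say that *strict complementarity* holds if $z^*\neq0$ and $\langle z^*,z\rangle>0$ for all $z\in Q\setminus\{0\}$.

We call $S$ a *second-order cone* with form $a$ if $S\cup(-S)=\{a\ge0\}$, where $a$ is a nondegenerate quadratic form with exactly one positive eigenvalue. The cones $\mathbb R_+$ and $\mathbb R_+^2$ are of this kind.

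**Theorem 3** *Assume (6) and strict complementarity. Let $S$, $Q$ be second-order cones with forms $a$, $b$. A positive strict multiplier exists if and only if there is $\mu\ge0$ such that*
$$\overline{\operatorname{ind}}\Big(\big[(1-\theta)q(y,z)+\theta\,(a(y)-\mu b(z))\big]\Big|_T\Big)<m\quad\text{for all }\theta\in[0,1].$$

**Proof.** Let $\Lambda$ be a positive strict multiplier. Replace it by $(1-\eta)\Lambda+\eta\langle z^*,\cdot\rangle e$ with small $\eta>0$. The new operator is still strict, and it maps $Q\setminus\{0\}$ into $\operatorname{int}S$. By compactness, there is $\alpha>0$ with $a(\Lambda z)\ge\alpha\|z\|^2$ whenever $b(z)\ge0$.

The S-lemma states that, if $b$ takes a positive value, then a form which is nonnegative on $\{b\ge0\}$ dominates $\mu b$ for some $\mu\ge0$ (see Pólik and Terlaky, 2007). So $a(y)-\mu b(z)$ is positive definite on $K_\Lambda$ for some $\mu\geq0$. The form $q$ is also positive definite there, and (F1) gives the index condition.

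Conversely, assume the index condition. By Lemma 2 and (F2), both forms are positive definite on some $K_\Lambda\subset T$. Then $\Lambda$ is strict. For $z\in Q\setminus\{0\}$ we have $a(\Lambda z)>\mu b(z)\ge0$ and $\langle y^*,\Lambda z\rangle=\langle z^*,z\rangle>0$. Hence $\Lambda z\in S$. ∎

Now let $S=\mathbb R^m_+$. A *change of units* is a map $h$ which acts on each coordinate by a strictly increasing function vanishing at $0$. Replacing $F$ by $h\circ F$ does not alter the efficient solutions. Such transformations were used by Li (1996) to convexify the efficient frontier. We use
$$h_c(y)_i=\int_0^{y_i}\exp(cs)\,ds,\qquad c\ge0.$$
The map $h_0$ is the identity, $h_c(y)$ is nondecreasing in $c$, and $h_c(y)_i>-1/c$ for $c>0$.

**Theorem 4** *Let $S=\mathbb R^m_+$. Assume (6), $y^*>0$ and strict complementarity.*

(a) *If $\bar\nu<m$, then for all large $c$ the problem with objective $h_c\circ F$ has a positive local multiplier of rank $\bar\nu+1$.*

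(b) *After any change of units, every local multiplier has rank at least $\nu+1$. In particular, there is none if $\nu\ge m$.*

**Proof.** (a) Choose $V\subset\ker z^*$, of codimension $\bar\nu$ in $\ker z^*$, on which $q(0,\cdot)$ is positive definite. Take $z_1$ with $\langle z^*,z_1\rangle=1$. Since $\bar\nu\le m-1$, there is a linear map $M:Z\to\ker y^*$ with kernel $V\oplus\mathbb Rz_1$. Put
$$\Lambda z=\langle z^*,z\rangle e+\eta Mz.$$
For small $\eta>0$ this operator is positive, by strict complementarity. Also $y^*\circ\Lambda=z^*$ and $\ker\Lambda=V$.

By (3), $\Lambda$ is a local multiplier for $h_c\circ F$ if and only if $\varphi(h_c^{-1}(-\Lambda z),z)\ge0$ for small $z$. Since $h_c^{-1}(y)_i=y_i-\frac c2y_i^2+O(|y_i|^3)$, the expansion (6) gives
$$\varphi(h_c^{-1}(-\Lambda z),z)=\tfrac12q(-\Lambda z,z)+\tfrac c2\sum_iy_i^*(\Lambda z)_i^2+o(\|z\|^2). \tag{9}$$
By (F3), the quadratic part is positive definite for large $c$.

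(b) Let $\Lambda$ be a local multiplier for $h\circ F$, and let $z\in\ker\Lambda$ be small. If $\varphi(0,z)<0$, then $(y,z)\in W$ for some $y<0$. This gives $h(y)+\Lambda z<0$, which is impossible. So $\varphi(0,\cdot)\ge0$ on $\ker\Lambda$ near $0$. By (6), $\{0\}\times\ker\Lambda$ is a subspace of $Z_0$ on which $q\ge0$. Apply (F1). ∎

**Example 1** *Let $S=Q=\mathbb R_+^2$, $e=(1,1)$, $A=[-\frac14,\frac14]^3$ and $0<a\le2$. Define*
$$f(u,x)=(u,-u)+\big(u^2-x_1-x_2-a(x_1-x_2)^2\big)e,\qquad g(u,x)=x.$$
*Conditions (S1)–(S3) hold at the origin, with $y^*=(\frac12,\frac12)$, $z^*=(1,1)$ and $L=u^2-a(x_1-x_2)^2$. So $\iota=\nu=1$, and no multiplier has rank one.*

*The operators with $y^*\circ\Lambda=z^*$ have columns $(1+\mu_j,1-\mu_j)$. The formula for $\varphi$ in the proof of Lemma 1 gives, for small $z$,*
$$\varphi(-\Lambda z,z)=(\mu_1z_1+\mu_2z_2)^2-a(z_1-z_2)^2.$$
*Hence the local multipliers are those with $\mu_2=-\mu_1$ and $\mu_1^2\ge a$. For $a=2$ none of them is positive, so the change of units in Theorem 4 cannot be omitted.*

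*For $a=1$, the positive operator $\Lambda=2I$ is even a global multiplier. Indeed, with $s=x_1-x_2$, the larger component of $f+2g$ is*
$$|u+s|+u^2-s^2\ge|u+s|\,(1-|u-s|)\ge0.$$

We turn to global duality. The dual problem consists in maximizing, over all operators $\Lambda$, the weak minimum values of $F+\Lambda\hat G$ on $A$. A feasible value $y_0$ belongs to $(F+\Lambda\hat G)(A)$ for every $\Lambda$, so no dual value lies in $y_0+\operatorname{int}S$. Thus, as in Song (1997, Theorem 3), the pair $(\Lambda,y_0)$ is a weak maximum solution of the dual exactly when $\Lambda$ is a global multiplier.

Song uses invexity to obtain the inequality $\langle y^*,y\rangle+\langle z^*,z\rangle\ge0$ on $W$. The next theorem allows this inequality to fail along as many as $m-1$ combinations of the constraints. It does not assume (6).

**Theorem 5** *Let $F(A)$ and $G(A)$ be bounded. Let $y^*\in\operatorname{int}S^+$ with $\langle y^*,e\rangle=1$, and let $z^*\in Q^+$. Suppose that, for some $\alpha>0$ and some linear map $P:Z\to\mathbb R^r$ with $r<m$,*
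$$\langle y^*,y\rangle+\langle z^*,z\rangle+\|Pz\|^2\ge\alpha\|y\|^2\quad\text{for all }(y,z)\in W. \tag{10}$$
*Then there is a global multiplier of rank at most $r+1$.*

**Proof.** Take a linear isometric embedding $J:\mathbb R^r\to\ker y^*$, and put $\Lambda z=\langle z^*,z\rangle e+\tau JPz$ with $\tau>0$. Suppose that $y'=y+\Lambda z\in-\operatorname{int}S$ for some $(y,z)\in W$. Set
$$s=-\langle y^*,y'\rangle=-\langle y^*,y\rangle-\langle z^*,z\rangle>0.$$
By boundedness and $z^*\in Q^+$, we have $s\le s_0$. Since $y^*\in\operatorname{int}S^+$, we have $\|y'\|\le Cs$. The constants $s_0$ and $C$ do not depend on $y$, $z$ or $\tau$.

By (10), $\|Pz\|^2\ge s+\alpha\|y\|^2$. Hence
$$Pz\ne0,\qquad s\le\sqrt{s_0}\,\|Pz\|,\qquad \|y\|\le\alpha^{-1/2}\|Pz\|.$$
Let $\pi y=y-\langle y^*,y\rangle e$. Then $\tau JPz=\pi(y'-y)$, and so $\tau\le\|\pi\|\,(C\sqrt{s_0}+\alpha^{-1/2})$. Every larger $\tau$ gives a global multiplier. ∎

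When there are fewer constraints than objectives, no generalized convexity is needed to obtain (10).

**Theorem 6** *Assume (S1) and (S2).*

(a) *If $k<m$, then for all large $c$ the problem with objective $h_c\circ f$ has a global multiplier. One may take $c=0$ if, in addition, $x_0$ is the only minimizer of $\langle y^*,f\rangle$ on the feasible set and $H$ is positive at each nonzero $d\in D$ with $\langle y^*,f'd\rangle=0$.*

(b) *If (S3) holds, $Q=\mathbb R^k_+$ and $k\le m$, then for all large $c$ the problem with objective $h_c\circ f$ has a positive global multiplier.*

(c) *Let $f$ be quadratic, $g$ affine and $Q=\{0\}$. Assume (S3), and let $H$ be nonsingular on $\mathbb R^n$ and positive definite on $\ker g'$. Then a global multiplier exists if and only if $\operatorname{ind}H<m$.*

**Proof.** (a) Put $c_j=j$ for the first assertion and $c_j=0$ for the second. We claim that, for some integer $j\ge1$,
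$$\langle y^*,h_{c_j}(f(x))\rangle+\langle z^*,z\rangle+j\|z\|^2\ge\tfrac1j\|x-x_0\|^2 \tag{11}$$
for all $x\in A$ and $z\in g(x)+Q$. This is an augmented Lagrangian estimate of the kind found in Rockafellar (1974).

Suppose that, for each $j$, it fails at $x_j$ and $z_j=g(x_j)+s_j$, with $s_j\in Q$. The first two terms of (11) are bounded below, so $z_j\to0$. Hence every cluster point $x$ of $(x_j)$ is feasible, and
$$\limsup\,\langle y^*,h_{c_j}(f(x_j))\rangle\le0.$$
In the first case, $h_j(y)_i\ge\max(y_i,-1/j)$ gives $f(x)\le0$. In the second case, $\langle y^*,f(x)\rangle\le0$. In both cases it follows that $x_j\to x_0$.

With $t_j=\|x_j-x_0\|$, the failure of (11) reads
$$L(x_j)+\langle y^*,h_{c_j}(f(x_j))-f(x_j)\rangle+\langle z^*,s_j\rangle+j\|z_j\|^2<t_j^2/j.$$
The last three terms on the left are nonnegative, and $L(x_0)=0$. So $t_j>0$, and along a subsequence $(x_j-x_0)/t_j\to d\neq0$. We obtain $H(d,d)\le0$, and each of these three terms is $O(t_j^2)$.

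Thus $z_j=o(t_j)$, which gives $d\in D$. Also $\langle z^*,g(x_j)\rangle=\langle z^*,z_j-s_j\rangle=o(t_j)$, which gives $\langle y^*,f'd\rangle=-\langle z^*,g'd\rangle=0$. This is a contradiction in the second case.

In the first case, $h_j\ge h_N$ for $j\ge N$. Dividing the second term by $t_j^2$ and passing to the limit, we see that $N\sum_iy_i^*(f_i'd)^2$ is bounded independently of $N$. So $f'd=0$, contrary to (S2). The claim is proved.

Inequality (11) remains true if $c_j$ is replaced by any $c\ge c_j$. Moreover, $\|h_c(f(x))\|\le C_c\|x-x_0\|$ on $A$ for some constant $C_c$. So Theorem 5 applies with $P=\sqrt j\,I$.

(b) Let $(\Lambda z)_i=z_i^*z_i/y_i^*$ for $i\le k$, and $(\Lambda z)_i=0$ for $i>k$. This operator is positive and injective, and $y^*\circ\Lambda=z^*$. By Lemma 1 and the computation (9), it is a local multiplier for $h_N\circ f$ for some $N$. By monotonicity, it is one for every $c\ge N$, with the same radius $\delta$.

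Suppose that it is not global for arbitrarily large $c$. By positivity, there are then points $x_c\in A$ with
$$h_c(f(x_c))+\Lambda g(x_c)<0.$$
Hence $\Lambda g(x_c)<e/c$. Since $\Lambda g$ is bounded, also $f_i(x_c)\le c^{-1}\log(1+Cc)$ for a constant $C$. So every cluster point $x$ is feasible and satisfies $f(x)\le0$. Therefore $x_c\to x_0$ and $g(x_c)\to0$, which contradicts the local property.

(c) Necessity follows from Lemma 1 and Theorem 1(a). Conversely, let $r=\operatorname{ind}H<m$. By (F1), $\ker g'$ lies in a subspace of codimension $r$ on which $H$ is positive definite. This subspace equals $\ker(Pg')$ for some linear map $P:Z\to\mathbb R^r$.

Here $L(x)=\frac12H(x-x_0,x-x_0)$ and $g(x)=g'(x-x_0)$. By (F3), after multiplying $P$ by a large constant, we have
$$L(x)+\|Pg(x)\|^2\ge\alpha\|x-x_0\|^2$$
for some $\alpha>0$. Since $\|f(x)\|\le C\|x-x_0\|$ on $A$, Theorem 5 applies. ∎

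The last example shows that the bounds on $k$ are sharp. It also shows that index one at every point does not imply global duality.

**Example 2** *Let $m,k\ge2$, $S=\mathbb R^m_+$, $e=(1,\dots,1)$ and $Q=\{0\}$. Choose a smooth curve $a(s)$ of unit vectors in $\mathbb R^k$, constant for $s\le0$ and for $s\ge1$, such that every unit vector $\omega$ satisfies $\langle a(s),\omega\rangle^2>\frac12$ for some $s\in[0,1]$. Put*
$$v(x)=\|x\|^2-2\langle a(\eta\log\|x\|),x\rangle^2,\qquad v(0)=0.$$
*This function is smooth, and $v''(x)=2I-4aa^\top+O(\eta)$ uniformly in $x$. For small $\eta>0$, its Hessian is therefore nonsingular and of index one everywhere. Yet every ray from $0$ contains a point with $v(x)<0$ and $\|x\|\le\exp(1/\eta)$.*

*For $u\in e^\perp\subset\mathbb R^m$, define*
$$f(u,x)=u+(\|u\|^2+v(x))e,\qquad g(u,x)=x$$
*on $A=\{\|u\|\le1,\ \|x\|\le\exp(1/\eta)\}$. Every scalar Lagrangian with $y^*\in S^+\setminus\{0\}$ has a nonsingular Hessian of index one at every point. Conditions (S1)–(S3) hold at the origin with $y^*=e/m$ and $z^*=0$. By Theorem 1, there is a strict local multiplier of rank one.*

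*Suppose that $\Lambda x\le0$ for some $x\ne0$. After scaling $x$, we get $f(0,x)+\Lambda x<0$, and the same holds after any change of units. So every global multiplier is injective. If $k\ge m$, every operator admits such an $x$, and no global multiplier exists. Thus the bound $k<m$ in Theorem 6(a) is sharp.*

*For part (b), take instead $Q=\mathbb R^k_+$ and $v(x)=-\sum_jx_j-\|x\|^2$, with $A$ a small ball about the origin. Then (S1)–(S3) hold with $z^*=(1,\dots,1)$, and $\nu=k-1$. By Theorem 4(b), if $k>m$ there is no local multiplier in any units.*
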